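\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{booktabs}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\GS}{\mathit{GS}}
\newcommand{\Ex}{\mathbb{E}}

\title{On Sisterhood Beyond the Gale-Shapley Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lying by women under the men-proposing Gale-Shapley algorithm was shown in
\cite{GF} to obey a form of sisterhood: a conspiracy that harms none of its
members harms no other woman. This algorithm, however, gives the women their
worst stable matching, and the women-proposing algorithm does not in general
obey sisterhood.

In this paper, we ask how well a stable mechanism can treat the women without
losing sisterhood, when blacklists are allowed. We show that one such mechanism
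is best for every woman at every preference profile. Among the mechanisms under
which no woman gains by listing men who end up out of her reach, we determine
exactly which matchings can be selected, and compute the best one in polynomial
time. We also determine the men's lists for which the Gale-Shapley algorithm is
the only stable mechanism with sisterhood. Finally, for $n$ men and $n+1$ women
with uniformly random complete lists, the probability that some stable
mechanism with sisterhood departs from this algorithm is
$(\frac12+o(1))/\ln^2 n$. For $n$ men and $n$ women we prove the same under the
above restriction on the mechanisms.
\end{abstract}

\section{Background}

\subsection{Stable Matchings and Stable Mechanisms}

Let us begin by fixing our notation for the model of \cite{GS}.

Let $W$ and $M$ be finite sets of women and men. A \emph{list} for a person is
a strictly ordered subset of the opposite sex. Each person prefers anyone on
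their list over being single, and being single over anyone who is not on it
(who is ``blacklisted''). Only women will lie, so we regard the men's lists as
fixed, and consider only matchings in which each man is single or is matched
with a woman on his list. A \emph{profile} $P$ specifies a list $P_w$ for each
woman $w$. The partner of $p$ under a matching $\mu$ is denoted $\mu(p)$, with
$\mu(p)=\emptyset$ if $p$ is single.

\begin{defn}
A man $m$ is a suitor of a woman $w$ under $\mu$ if $w$ is on his list and he
does not prefer $\mu(m)$ over her. We denote the set of her suitors by
$D_w(\mu)$, and write $D(\mu)=\{(w,m): m\in D_w(\mu)\}$.
\end{defn}

\begin{defn}\label{stable}
A matching is stable at $P$ if each woman $w$ is matched with the first of her
suitors on $P_w$, and is single if $P_w$ contains none of them. The set of such
matchings is denoted $S(P)$. For $\mu,\nu\in S(P)$, we write $\nu\le\mu$ if no
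woman prefers $\nu$ over $\mu$.
\end{defn}

This is the usual notion of stability, phrased so that it can be checked one
woman at a time. We will rely on the following classical facts.

\begin{thm}[see {\cite[Chapter 2]{RS}}]\label{classical}
For all lists of the men and every profile $P$, the set $S(P)$ is nonempty,
and:
\begin{enumerate}[(a)]
\item If $\mu,\nu\in S(P)$, then giving each woman the better (resp.\ worse) of
her two partners yields a matching $\mu\vee\nu$ (resp.\ $\mu\wedge\nu$) in
$S(P)$, which gives each man the worse (resp.\ better) of his two partners.
\item The same people are single under all members of $S(P)$.
\end{enumerate}
\end{thm}

It follows that for $\mu,\nu\in S(P)$,
\begin{equation}\label{suitors}
D(\mu\vee\nu)=D(\mu)\cup D(\nu),\qquad D(\mu\wedge\nu)=D(\mu)\cap D(\nu),
\end{equation}
and that $\nu\le\mu$ if and only if $D(\nu)\subseteq D(\mu)$. The men-proposing
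Gale-Shapley algorithm finds the least member of $S(P)$, which we denote
$\GS(P)$. The women-proposing algorithm finds the greatest member.

A \emph{stable mechanism} is a map $f$ that selects $f(P)\in S(P)$ for every
profile $P$. It may depend on the men's lists in any way. Assume that the true
profile is $P$, and that the declared profile $P'$ agrees with $P$ outside a
set $L$ of \emph{liars}. The other women are called \emph{innocent}. A woman is
\emph{worse-off} if, according to $P$, she prefers $f(P)$ over $f(P')$.

\begin{defn}\label{sisterly}
A stable mechanism is called sisterly if for all such $P$, $P'$ and $L$,
whenever no liar is worse-off, no woman is worse-off.
\end{defn}

When no woman is worse-off, no man can prefer $f(P')$ over $f(P)$, since he and
his new partner would contradict the stability of $f(P)$.

\subsection{Previous Results}

Our starting point is the theorem of Gonczarowski and Friedgut.

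\begin{thm}[\cite{GF}]\label{GFthm}
The mechanism $\GS$ is sisterly.
\end{thm}

Every sisterly mechanism is \emph{non-bossy}: if one woman changes her list and
keeps her partner, then the entire matching is unchanged. (Apply Definition
\ref{sisterly} in both directions.) For complete men's lists, the results of
Ergin \cite{Ergin} show that the women-proposing algorithm is non-bossy exactly
when these lists satisfy a restrictive acyclicity condition. Kojima
\cite{Kojima} showed that no stable mechanism is, in general, non-bossy for
both sexes.

The work closest to ours is that of Afacan and Dur \cite{AD}, who call a
mechanism \emph{harmless} if it satisfies Definition \ref{sisterly} for a
single liar. They proved that $\GS$ is the only stable harmless mechanism, and
even the only stable non-bossy one, whose outcome does not depend on the
presence of a woman with an empty list.

This characterization compares markets with different sets of women. It does
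not say what can be achieved in a given market, and that is our question:
\emph{how good for the women can a sisterly mechanism be?} It is not clear in
advance that there is a single answer, since sisterhood ties together the
choices made at different profiles, and generosity at one of them might have
to be paid for at another.

\section{Monogamous Matchings}

\subsection{The Theorems}

Our main result is that there is no such trade-off.

\begin{thm}\label{best}
There exists a sisterly mechanism $F$ such that $f(P)\le F(P)$ for every
sisterly mechanism $f$ and every profile $P$.
\end{thm}

Our proof does not give an efficient way to compute $F$. We obtain an explicit
answer under one further requirement, which both the men-proposing and the
women-proposing algorithms meet.

\begin{defn}
A stable mechanism $f$ is called sober if for every profile $P$, a woman who
deletes from her list all men who are not her suitors under $f(P)$ keeps her
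partner.
\end{defn}

After such a deletion her partner, if she has one, heads her list. Sobriety
therefore says that she gains nothing by listing the men who end up out of her
reach.

\begin{defn}
A matching $\mu\in S(P)$ is called tight at $P$ if $D_w(\nu)=D_w(\mu)$ for
every woman $w$ and every $\nu\in S(P)$ with $\nu\le\mu$ and $\nu(w)=\mu(w)$.
\end{defn}

In other words, on the way up to $\mu$ from a lower stable matching, every
woman who gains a suitor also gains a better partner.

\begin{thm}\label{sober}\leavevmode
\begin{enumerate}[(a)]
\item A matching is selected at $P$ by some sober sisterly mechanism if and
only if it is tight at $P$.
\item Every profile $P$ has a greatest tight matching $T(P)$. The mechanism $T$
is sober and sisterly, and can be computed in polynomial time.
\end{enumerate}
\end{thm}

Thus $\GS\le T\le F$. The next two theorems describe when these mechanisms
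differ from $\GS$. Let us call distinct women $w_1,\ldots,w_k$ and distinct men
$m_1,\ldots,m_k$ an \emph{adjacent cycle} if $w_{i+1}$ immediately follows
$w_i$ on the list of $m_i$ for every $i$ (modulo $k$).

\begin{thm}\label{unique}
$\GS$ is the only sisterly mechanism if and only if the men's lists contain no
adjacent cycle. If these lists are complete and $|M|\ge|W|$, then this happens
if and only if all men have the same list.
\end{thm}

\begin{thm}\label{random}
Let $|M|=n$ and $|W|\in\{n,n+1\}$, and let the lists of all men and women be
complete, independent and uniformly random. Then, as $n\to\infty$,
\[
\Pr[T(P)\ne\GS(P)]=\frac{1+o(1)}{2\ln^2 n}.
\]
If $|W|=n+1$, then the same holds with $F$ in place of $T$.
\end{thm}

For $|W|=n$, the women's average rank of their partners is typically about
$n/\ln n$ under $\GS$, and about $\ln n$ under their best stable matching
\cite{Pittel89}. A sober sisterly mechanism thus typically recovers none of
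this gap. For $|W|=n+1$, few women have more than one stable partner
\cite{AKL}, but the expected number of stable matchings tends to infinity
\cite{Pittel19}. There, sisterhood alone typically singles out one of them.

\subsection{Proof for a Special Case}\label{special}

We first treat sober mechanisms, by proving Theorem \ref{sober}. The following
lemma, which will also serve in the general case, places matchings that are
stable at different profiles in a single lattice. The auxiliary profile in it
is a familiar device from proofs of group strategy-proofness (cf.\
\cite{Papai}).

\begin{lemma}\label{bridge}
Let $P$ and $P'$ agree outside $L$, let $\mu\in S(P)$ and $\kappa\in S(P')$,
and assume that no member of $L$ prefers $\mu$ over $\kappa$ according to $P$.
Let $A$ be the profile that agrees with $P$ outside $L$, and in which each
$w\in L$ lists only $\kappa(w)$ and then $\mu(w)$ (omitting repetitions and
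$\emptyset$). Then:
\begin{enumerate}[(a)]
\item $S(A)$ contains $\mu$, as well as every member of $S(P')$ that agrees
with $\kappa$ on $L$.
\item If $\eta\in S(A)$ agrees with $\kappa$ on $L$, then $\eta\wedge\mu$,
formed in $S(A)$, agrees with $\mu$ on $L$ and belongs to $S(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The three profiles agree outside $L$, so Definition \ref{stable} need only be
checked for $w\in L$. A matching that agrees with $\kappa$ on $L$ gives $w$ her
first choice on $A_w$, or leaves her single with $A_w$ empty. If
$\kappa(w)\ne\mu(w)$, then $w$ truly prefers $\kappa(w)$, so he is not her
suitor under $\mu$. This proves (a).

For (b), the matching $\eta\wedge\mu$ gives $w$ the partner $\mu(w)$, and by
(\ref{suitors}), a subset of $D_w(\mu)$ as suitors. The condition for $P_w$ is
therefore inherited from $\mu$.
\end{proof}

Let us note that if $\mu$ is tight at $P$, then for every $\nu\in S(P)$,
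\begin{equation}\label{tight}
w\text{ does not prefer }\mu\text{ over }\nu
\quad\Longrightarrow\quad D_w(\mu)\subseteq D_w(\nu),
\end{equation}
as is seen by applying the definition to $\nu\wedge\mu$. By (\ref{suitors}) and
(\ref{tight}), if $\mu_1$ and $\mu_2$ are tight, then so is $\mu_1\vee\mu_2$.
Also, $\GS(P)$ is tight. Hence, for every set $E\subseteq W\times M$, there is
a greatest tight matching $\mu$ that satisfies
\[
D(\mu)\subseteq D(\GS(P))\cup E.
\]
Let us denote it $T_E(P)$. Then $T_\emptyset=\GS$ and $T_{W\times M}=T$, and
every $\mu$ that is tight at $P$ equals $T_{D(\mu)}(P)$. We will show that all
of these mechanisms are sisterly, which extends Theorem \ref{GFthm}.

\begin{lemma}\label{tight-join}
Under the conditions of Lemma \ref{bridge}, if $\mu$ is tight at $P$ and
$\kappa$ is tight at $P'$, then $\lambda=\mu\vee\kappa$, formed in $S(A)$,
belongs to $S(P')$ and is tight at $P'$.
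\end{lemma}

\begin{proof}
Let $\eta\in S(A)$ agree with $\kappa$ on $L$, and let $w$ be a woman with
$\eta(w)=\lambda(w)$. Then $\eta\wedge\mu$ matches her with $\mu(w)$, and
belongs to $S(P)$ by Lemma \ref{bridge}. Since $\mu$ is tight,
\begin{equation}\label{transfer}
D_w(\mu)=D_w(\eta\wedge\mu)\subseteq D_w(\eta).
\end{equation}
Every $w\in L$ has the same partner under $\lambda$ as under $\kappa$. By
(\ref{transfer}) with $\eta=\kappa$, she also has the same suitors. Thus
$\lambda\in S(P')$, and $\kappa\le\lambda$ there.

Now let $\nu\in S(P')$ and $w\in W$ satisfy $\nu\le\lambda$ and
$\nu(w)=\lambda(w)$. Since $\kappa$ is tight, (\ref{tight}) gives
$D_w(\kappa)\subseteq D_w(\nu)$. Let $\eta=\nu\vee\kappa$, formed in $S(P')$.
It lies between $\kappa$ and $\lambda$, so it agrees with $\kappa$ on $L$ and
belongs to $S(A)$. As $\eta(w)=\lambda(w)$, (\ref{transfer}) gives
\[
D_w(\mu)\subseteq D_w(\eta)=D_w(\nu)\cup D_w(\kappa)=D_w(\nu).
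\]
Hence $D_w(\lambda)=D_w(\mu)\cup D_w(\kappa)\subseteq D_w(\nu)$, and the
reverse inclusion holds since $\nu\le\lambda$.
\end{proof}

\begin{lemma}\label{family}
For every $E$, the mechanism $T_E$ is sisterly and sober.
\end{lemma}

\begin{proof}
Let $\mu=T_E(P)$ and $\kappa=T_E(P')$, and assume that no liar is worse-off. By
Lemma \ref{bridge}, $\kappa\wedge\mu\in S(P)$, so
$D(\GS(P))\subseteq D(\kappa)$. The matching $\lambda$ of Lemma
\ref{tight-join} therefore satisfies
\[
D(\lambda)=D(\mu)\cup D(\kappa)\subseteq D(\kappa)\cup E
\subseteq D(\GS(P'))\cup E.
\]
By the maximality of $\kappa$, we have $\lambda=\kappa$, so no innocent woman
is worse-off.

Next, let $P^-$ result from $P$ when $w$ deletes all men outside $D_w(\mu)$. A
matching $\nu$ with $D(\nu)\subseteq D(\mu)$ is stable at $P$ if and only if it
is stable at $P^-$. Thus $\mu\in S(P^-)$, and the same stable matchings lie
below $\mu$ at both profiles. It follows that $\GS(P^-)=\GS(P)$ and that $\mu$
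is tight at $P^-$, so $\mu\le T_E(P^-)$. Since $w$ now prefers no one over
$\mu(w)$, she keeps her partner.
\end{proof}

For the converse, we let a woman who has a superfluous suitor pretend to want
him. She then plays a role like that of the third party in the cycles of
\cite{Ergin}, or of an interrupter in \cite{Kesten}.

\begin{lemma}\label{necessary}
If a stable mechanism $f$ is sober and non-bossy, then $f(P)$ is tight at $P$
for every $P$.
\end{lemma}

\begin{proof}
Let $\mu=f(P)$. Let the women, one at a time, delete all men who are not their
suitors under $\mu$, and call the resulting profile $P^0$. Since $f$ is sober
and non-bossy, the outcome remains $\mu$ throughout.

Assume for contradiction that some $\nu\le\mu$ in $S(P)$ and some woman $w$
satisfy $\nu(w)=\mu(w)$, and that there exists
$m\in D_w(\mu)\setminus D_w(\nu)$. Note that $m\ne\mu(w)$, and that
$\nu\in S(P^0)$ because $D(\nu)\subseteq D(\mu)$. Let $P^1$ result from $P^0$
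when $w$ lists only $m$ and then $\mu(w)$. Then $\nu$ is stable at $P^1$ while
$\mu$ is not. Since $f$ is non-bossy, $f(P^1)(w)\ne\mu(w)$. By Theorem
\ref{classical}(b), it follows that $z=\mu(w)$ is a man and that
$f(P^1)(w)=m$.

The matching $f(P^1)\vee\nu$ also matches $w$ with $m$. By Theorem
\ref{classical}, it must match $z$ with a woman whom he ranks below
$\nu(z)=w$. But $z$ is not a suitor of any such woman under $\mu$, so she has
deleted him --- a contradiction.
\end{proof}

To complete the proof of Theorem \ref{sober}, it remains to compute $T(P)$. We
maintain $\mu\in S(P)$ with $T(P)\le\mu$, starting from the greatest stable
matching. For each woman $w$, let $\mu^w$ be the least stable matching that
gives her $\mu(w)$. By Theorem \ref{classical}(b), it is found by running $\GS$
with her list cut right after $\mu(w)$ (or left intact, if she is single).

If $D_w(\mu^w)=D_w(\mu)$ for all $w$, then $\mu$ is tight and equals $T(P)$.
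Otherwise, choose $w$ and $m\in D_w(\mu)\setminus D_w(\mu^w)$. By
(\ref{tight}), $m$ is not a suitor of $w$ under $T(P)$, so he is matched there
with a woman he prefers over her. By Theorem \ref{classical}(b), if his list is
cut right before $w$, then the stable matchings become exactly those members of
$S(P)$ under which he is not her suitor. Find the greatest of them, $\mu'$, by
the women-proposing algorithm, and replace $\mu$ with $\mu\wedge\mu'$. This
preserves $T(P)\le\mu$ and removes $(w,m)$ from $D(\mu)$, so it happens at most
$|W||M|$ times. \qed

\subsection{When a Matching Need Not be Tight}\label{example}

One might hope that $T$ is already the mechanism promised by Theorem
\ref{best}. Let us show by example that it need not be. Consider three women
and three men, the men's lists being:

\begin{center}
\begin{tabular}{c c c c}
\toprule
Man & 1st choice & 2nd choice & 3rd choice\\
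\midrule
$m_1$ & $w_1$ & $w_3$ & $w_2$\\
$m_2$ & $w_2$ & $w_1$ & \\
$m_3$ & $w_3$ & $w_1$ & \\
\bottomrule
\end{tabular}
\end{center}

There are exactly three matchings that leave no one single:

\begin{center}
\begin{tabular}{c c c c}
\toprule
Matching & $w_1$ & $w_2$ & $w_3$\\
\midrule
$\nu$  & $m_1$ & $m_2$ & $m_3$\\
$\mu$  & $m_2$ & $m_1$ & $m_3$\\
$\eta$ & $m_3$ & $m_2$ & $m_1$\\
\bottomrule
\end{tabular}
\end{center}

Let us call a profile \emph{special} if:
\begin{itemize}
\item the list of $w_1$ is $m_3,m_2,m_1$;
\item the list of $w_2$ is $m_1,m_2$;
\item $w_3$ lists $m_3$, and does not list $m_1$ above him.
\end{itemize}
At a special profile, $\nu$ and $\mu$ are stable, but $\mu$ is not tight, since
$w_3$ gains the suitor $m_1$ without gaining a better partner. Nonetheless, the
mechanism that selects $\mu$ at special profiles and agrees with $T$ elsewhere
is sisterly. To see this, assume that no liar is worse-off. We need only
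consider the cases in which exactly one of $P$ and $P'$ is special.

Assume that $P'$ is special. If $w_2$ or $w_3$ is innocent, then she gets her
favorite among the men who list her. So neither of them, liar or innocent, is
worse-off. An innocent $w_1$ is worse-off only if $T(P)$ matches her with
$m_3$. But $m_3$ is always a suitor of $w_3$, so $w_3$ would then truly prefer
$T(P)(w_3)$ over $m_3$, and would be worse-off.

Assume now that $P$ is special, and let $\kappa=T(P')$. Whether $w_3$ is
innocent or is an unharmed liar, $\kappa(w_3)=m_3$. If both $w_1$ and $w_2$ are
innocent, then $w_3$ must declare $m_1$ above $m_3$. In this case $\eta$ is
stable at $P'$. It is also tight, since only $w_2$ can keep her partner in
another stable matching, and he is her only suitor under $\eta$. Thus
$\eta\le\kappa$, contradicting $\kappa(w_3)=m_3$. Hence $w_1$ or $w_2$ is a
liar, and being unharmed, she gets her partner under $\mu$. This man is then a
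suitor of the other of the two, who, liar or innocent, must also get her
partner under $\mu$. So $\kappa=\mu$, and no one is worse-off.

\subsection{A General Proof}\label{general}

To prove Theorem \ref{best}, we will bound all sisterly mechanisms from above,
and show that the least bound is itself sisterly. We require of a bound that it
survive changes in the lower parts of the women's lists.

\begin{defn}
Let $\nu\in S(P)$. A profile $R$ is called a $\nu$-variant of $P$ if for each
woman $w$, the lists $R_w$ and $P_w$ coincide down to and including $\nu(w)$,
and coincide entirely if $w$ is single under $\nu$.
\end{defn}

By Definition \ref{stable}, in this case $\nu\in S(R)$, and the same stable
matchings lie above $\nu$ at $R$ and at $P$.

\begin{defn}
A matching $\nu\in S(P)$ is called a ceiling at $P$ if $f(R)\le\nu$ in $S(R)$
for every sisterly mechanism $f$ and every $\nu$-variant $R$ of $P$.
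\end{defn}

\begin{lemma}\label{top}
The greatest member $\nu$ of $S(P)$ is a ceiling at $P$.
\end{lemma}

\begin{proof}
If $R$ is a $\nu$-variant of $P$, then $f(R)\vee\nu$ lies above $\nu$ at $R$,
and thus also at $P$. It therefore equals $\nu$.
\end{proof}

\begin{lemma}\label{ceiling-meet}
Under the conditions of Lemma \ref{bridge}, if $\mu$ is a ceiling at $P$ and
$\kappa$ is a ceiling at $P'$, then $\lambda=\kappa\wedge\mu$, formed in
$S(A)$, is a ceiling at $P$.
\end{lemma}

\begin{proof}
By Lemma \ref{bridge}, $\lambda\in S(P)$. Let $f$ be sisterly and let $R$ be a
$\lambda$-variant of $P$. Since $\lambda\le\mu$, the profile $R$ is also a
$\mu$-variant of $P$, and so
\begin{equation}\label{first-bound}
f(R)\le\mu.
\end{equation}

Let $R'$ agree with $R$ outside $L$, and let each $w\in L$ declare in $R'$ the
list $P'_w$, cut right after $\kappa(w)$ (or intact, if she is single under
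$\kappa$). No woman outside $L$ prefers $\lambda$ over $\kappa$, so $R'$ is a
$\kappa$-variant of $P'$. Hence $\kappa\in S(R')$ and
\begin{equation}\label{second-bound}
f(R')\le\kappa.
\end{equation}
A member of $L$ who is matched under $\kappa$ lists no one below her partner.
By (\ref{second-bound}) and Theorem \ref{classical}(b), $f(R')$ thus agrees
with $\kappa$ on $L$.

Let us now regard $R$ as the true profile and $R'$ as the declared one. Each
$w\in L$ ranks $\kappa(w)$ at least as high as $\mu(w)$ according to $P_w$, and
hence according to $R_w$, as these lists coincide down to $\mu(w)$. By
(\ref{first-bound}), no liar is worse-off. Since $f$ is sisterly, no woman
outside $L$ prefers $f(R)$ over $f(R')$, and by (\ref{second-bound}), none of
them prefers $f(R)$ over $\kappa$.

For every woman $w$, either $\lambda(w)=\mu(w)$, or $w\notin L$ and
$\lambda(w)=\kappa(w)$. In both cases we have shown that she does not prefer
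$f(R)$ over $\lambda$.
\end{proof}

We can now complete the proof of Theorem \ref{best}. By Lemma \ref{top}, and by
Lemma \ref{ceiling-meet} with $L=\emptyset$, the set of ceilings at $P$ is
nonempty and closed under $\wedge$. Let $F(P)$ be its least member. Since $P$
is a variant of itself, $f(P)\le F(P)$ for every sisterly $f$.

To see that $F$ is sisterly, let $\mu=F(P)$ and $\kappa=F(P')$, and assume that
no liar is worse-off. By Lemma \ref{ceiling-meet}, $\kappa\wedge\mu$ is a
ceiling at $P$. It lies below the least ceiling $\mu$, and therefore equals it.
This means that no innocent woman prefers $\mu$ over $\kappa$. \qed

\subsection{When There is No Alternative}

To prove Theorems \ref{unique} and \ref{random}, we need a restriction that
applies to all sisterly mechanisms, sober or not. Fix $P$, and let $O=\GS(P)$.
Let us say that a woman $u$ \emph{accepts} a man if she prefers him over
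$O(u)$. The following graph is a relative of the one that describes the
rotations of \cite{IL}.

\begin{defn}
The directed graph $G$ on $W$ has arcs from each matched woman $w$ to the women
who follow her on the list of $O(w)$, up to and including the first one who
accepts him (or to all of them, if none does). A woman is called a dead end if
she is single under $O$ or is last on her partner's list.
\end{defn}

\begin{lemma}\label{dead-end}
If $f$ is sisterly and $f(P)(w)\ne O(w)$, then $G$ contains no path from $w$ to
a dead end.
\end{lemma}

\begin{proof}
By Theorem \ref{classical}, at any profile at which $O$ is stable, a dead end
keeps her partner (or stays single) in all stable matchings above $O$. So if
the lemma fails, then there is a simple path $w_0,\ldots,w_k$ to a dead end,
with $k\ge1$, on which only $w_0$ has different partners under $f(P)$ and $O$.
Write $m_i=O(w_i)$. Let $L=\{w_1,\ldots,w_k\}$, and let $P'$ result from $P$
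when each $w_i\in L$ lists only $m_{i-1}$ and then $m_i$. As $m_{i-1}$ is not a
suitor of $w_i$ under $O$, we have $O\in S(P')$. Let $\eta=f(P')\vee O$.

We claim that $\eta(w_i)=m_i$ for $i=k,k-1,\ldots,0$. This holds for the dead
end $w_k$. If it holds for some $i\ge1$, then $m_{i-1}$, who is the first
choice of $w_i$, is not her suitor under $\eta$. Since $O\le\eta$, he is
matched either with $w_{i-1}$ or with a woman strictly between $w_{i-1}$ and
$w_i$ on his list. If such a woman is a liar, then she does not list him. If
she is innocent, then by the definition of $G$ she does not accept him. Hence
$\eta(w_{i-1})=m_{i-1}$, proving the claim.

Since $f(P')\le\eta$, Theorem \ref{classical}(b) shows that each liar $w_i$
gets $m_i$ under $f(P')$, as she does under $f(P)$. The innocent $w_0$,
however, gets no one better than $O(w_0)$, and is worse-off --- a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
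Assume that $f(P)(w)\ne O(w)$ for some sisterly $f$. Start at $w$, and
repeatedly move to the next woman on the list of the current woman's partner
under $O$. By Lemma \ref{dead-end} this walk never stops, so it closes an
adjacent cycle.

Conversely, given an adjacent cycle, let each $w_i$ list only $m_{i-1}$ and
then $m_i$, and let all other women list no one. There are exactly two stable
matchings: one matches each $w_i$ with $m_i$, and the other matches her with
$m_{i-1}$. Women outside the cycle have the same suitors under both. The latter
matching is thus tight, and $T\ne\GS$.

Identical lists contain no adjacent cycle. Assume, finally, that the men's
lists are complete but not identical, and that $|M|\ge|W|$. If they all end
with the same woman, remove her and use induction on $|W|$. Otherwise, join
each woman to the men who do not rank her last. Each woman has a neighbor, and
any two women together are joined to all men. By Hall's theorem, we can assign
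distinct neighbors to all women. Moving repeatedly to the next woman on the
list of the assigned man then closes an adjacent cycle.
\end{proof}

\subsection{Random Preferences}

We turn to Theorem \ref{random}. Let us call a nonempty set of women
\emph{closed} if all of its members are matched under $O$ and no arc of $G$
leaves it. Let us call two matched women a \emph{swap} if each of them accepts
the other's partner, and immediately follows the other on his list.

\begin{lemma}\label{closed}\leavevmode
\begin{enumerate}[(a)]
\item If there is a swap, then $T(P)\ne O$, and hence $F(P)\ne O$.
\item If $F(P)\ne O$, then there is a closed set.
\item If $T(P)\ne O$, then there is a closed set in which no woman has her
first choice under $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the two women exchange partners. Their new partners are the only new
suitors, so the result $\mu$ is stable, and
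$D_w(\mu)\subseteq D_w(O)\cup\{\mu(w)\}$ for every $w$. Thus $\mu$ is tight.

(b) By Lemma \ref{dead-end}, we may take the set of women reachable from a
woman whose partner has changed.

(c) Let $X$ be the set of women who prefer $T(P)$ over $O$. If $w\in X$, then
under $T(P)$, the man $O(w)$ is matched with a later woman on his list, who
accepts him. Every woman to whom $w$ has an arc has thus gained him as a
suitor, and by tightness belongs to $X$.
\end{proof}

Let each woman give each man an independent uniform score in $[0,1]$,
preferring lower scores. Let $a_w$ be the score that $w$ gives to $O(w)$, with
$a_w=1$ if she is single, and write $a(X)=\sum_{w\in X}a_w$. We call an event
\emph{likely} if its probability is $1-n^{-\Omega(1)}$. The next lemma is
proved by the coupon-collector method of \cite{Wilson} and \cite{Knuth}.

\begin{lemma}\label{run}
For every $0<\varepsilon<1/10$ there exists $c>0$ such that the following is
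likely in the run of the Gale-Shapley algorithm:
\begin{enumerate}[(a)]
\item No man makes more than $\ln^5 n$ proposals, and no woman receives more
than $20\ln n$.
\item $(1-2\varepsilon)n/\ln n\le a(W)\le(1+2\varepsilon)n/\ln n$.
\item $\sum_{w\in W}e^{\theta a_w}\le2n$, where $\theta=c\ln n$.
\item At least $(\ln n)/10$ women satisfy $a_w\le1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The outcome does not depend on the order of the proposals, so let one free man
at a time propose until some woman holds him. He chooses each proposal by
drawing a uniform member of $W$, discarding the draw if he has already proposed
to her. The draws form an independent uniform sequence, and the run ends once
$n$ distinct women have been drawn.

Let $t_\pm=\lfloor(1\pm\varepsilon/2)n\ln n\rfloor$. The number of women missed
by the first $t_\pm$ draws has mean $(1+o(1))n^{\mp\varepsilon/2}$ and variance
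at most its mean. It is thus likely that the run ends between draws $t_-$ and
$t_+$. By the Chernoff and Markov inequalities, for some $0<c<1/10$ it is then
likely that all but $n^{1-3c}$ women are drawn between $(1-\varepsilon)\ln n$
and $(1+\varepsilon)\ln n$ times during the run, and that none is drawn more
than $20\ln n$ times.

A man is displaced only when the woman holding him is drawn, which has
conditional probability $1/|W|$ at each draw. So it is likely that no man is
displaced more than $20\ln n$ times. Given all earlier proposals and
rejections, a proposal to a woman who has already received $j$ proposals is
held with probability $1/(j+1)$. The probability that the first $t_+$ proposals
include $\lceil\ln^3n\rceil$ consecutive immediate rejections, all with
$j\le20\ln n$, is therefore at most $t_+e^{-(\ln^2n)/21}$. Thus (a) is likely.

A draw by a man who has made at most $\ln^5n$ proposals is discarded with
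probability at most $(\ln^5n)/n$. By Markov's inequality, it is likely that
fewer than $\sqrt n$ draws are discarded. Let $K_w$ be the number of proposals
to $w$. It is then likely that all but $n^{1-2c}$ women satisfy
$|K_w-\ln n|\le\varepsilon\ln n$.

Condition on such a sequence of proposals and rejections. It depends on the
scores only through the relative order of each woman's proposers. Hence the
$a_w$ are independent, and $a_w$ is the minimum of $K_w$ uniform variables. In
particular, it is stochastically dominated by an exponential variable of rate
$K_w$. For all but $n^{1-2c}$ women we thus have
\[
\Ex[a_w]=\frac1{K_w+1},\qquad
\Ex[e^{\theta a_w}]\le\frac1{1-\theta/K_w}\le\frac98,\qquad
\Pr[a_w\le1/n]\ge\frac{\ln n}{2n}.
\]
The remaining women contribute at most $n^{1-c}$ to each of the sums in (b) and
(c), and both sums have variance $O(n^{1+2c})$. So (b) and (c) are likely by
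Chebyshev's inequality, and (d) is likely by Chernoff's.
\end{proof}

From now on, we condition on a run, together with the scores of all proposals
made in it, for which Lemma \ref{run}(a)--(d) hold. For a matched woman $w$,
let $U_w$ be the set of women to whom $O(w)$ has not proposed. His order on
$U_w$ is uniform, and each $u\in U_w$ accepts him with probability $a_u$, all
independently. The sets of arcs leaving different women are independent.

\begin{lemma}\label{small}
The probability that there is a swap, and the probability that there is a
closed set of size at most $n/2$, are both $(1+o(1))\,a(W)^2/(2n^2)$.
\end{lemma}

\begin{proof}
Two matched women $w,u$ form a swap with probability $a_wa_u/(|U_w||U_u|)$ if
$u\in U_w$ and $w\in U_u$, and with probability $0$ otherwise. By Lemma
\ref{run}(a), the latter case covers at most $n\ln^5n$ pairs, and
$|U_w|=(1+o(1))n$. The expected number of swaps is thus
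$\sigma=(1+o(1))\,a(W)^2/(2n^2)$, which is of order $1/\ln^2n$. Disjoint pairs
are swaps independently, and distinct swaps cannot intersect. So the
probability that there is a swap lies between $\sigma-\sigma^2/2$ and $\sigma$.

For large $n$, there is no closed set of size $1$, and the closed sets of size
$2$ are exactly the swaps. Let $X$ be a set of $s$ matched women, where
$3\le s\le n/2$. If no arc from $w\in X$ leaves $X$, then some member of
$X\cap U_w$ accepts $O(w)$ and precedes all of $U_w\setminus X$ on his list.
Since $|U_w\setminus X|\ge n/3$, this has probability at most $3a(X)/n$. Using
$x^s\le s!\,\theta^{-s}e^{\theta x}$ and Lemma \ref{run}(c), the expected
number of closed sets of size $s$ is at most
\[
\sum_{|X|=s}\left(\frac{3a(X)}n\right)^s
\le\left(\frac3{\theta n}\right)^s s!\sum_{|X|=s}\prod_{w\in X}e^{\theta a_w}
\le\left(\frac6\theta\right)^s.
\]
The sum of these bounds over $s\ge3$ is $O(1/\ln^3n)=o(\sigma)$.
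\end{proof}

\begin{lemma}\label{large}
For large $n$ and every woman $z$, the probability that some inclusion-minimal
closed set of size greater than $n/2$ does not contain $z$ is at most
$3n^{-1/3}$.
\end{lemma}

\begin{proof}
If $z\in U_w$, then $w$ has an arc to $z$ exactly when, on the list of $O(w)$,
she precedes all other members of $U_w$ who accept him. Their expected number
is at most $a(W)$, so by Jensen's inequality this has probability at least
$1/(1+a(W))$. By Lemma \ref{run}(a), $z\in U_w$ for all but at most $20\ln n$
matched women $w$.

Fix a woman $v$, and explore the women reachable from her, revealing the arcs
of one woman at a time. A minimal closed set is exactly the set reachable from
any of its members. So if $v$ belongs to a set as in the lemma, then more than
$n/2$ matched women are explored, and none of them has an arc to $z$. By Lemma
\ref{run}(b), this has probability at most
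\[
\exp\left(-\frac{n/2-20\ln n}{1+a(W)}\right)\le n^{-1/3}.
\]
If such a set exists, then more than $n/2$ women $v$ belong to it, and the
lemma follows from Markov's inequality.
\end{proof}

We can now complete the proof of Theorem \ref{random}. By Lemmas
\ref{closed}(a) and \ref{small}, each of the events $T(P)\ne O$ and $F(P)\ne O$
has conditional probability at least $(1+o(1))\,a(W)^2/(2n^2)$.

If $|W|=n+1$, let $z$ be the single woman, who belongs to no closed set. By
Lemma \ref{large}, it is likely that every minimal closed set has size at most
$n/2$. Lemmas \ref{closed}(b) and \ref{small} then give a matching upper bound
for $F$, and thus also for $T$.

If $|W|=n$, let $Z$ be a set of $\lceil(\ln n)/10\rceil$ women with
$a_w\le1/n$. Each of them, independently, has her first choice under $O$ with
probability at least $(1-1/n)^n\ge1/4$, so it is likely that one of them does.
By Lemma \ref{large}, it is also likely that every minimal closed set of size
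greater than $n/2$ contains all of $Z$. When both events occur, a set as in
Lemma \ref{closed}(c) contains a closed set of size at most $n/2$. Lemma
\ref{small} then gives a matching upper bound for $T$.

The runs excluded by our conditioning have probability $n^{-\Omega(1)}$. Since
$\varepsilon$ in Lemma \ref{run}(b) is arbitrarily small, the theorem follows.
\qed

\section{Generalizations}

\subsection{Polygamous Matchings}

Sisterhood was established in \cite{GF} also when each person $p$ has a fixed
quota $n_p$, and is matched with a set $\mu(p)$ of at most $n_p$ people. Let us
adapt our definitions to this scenario.

A man $m$ is now a suitor of a woman on his list if he has fewer than $n_m$
partners, or if he ranks her at least as high as his worst partner. A matching
is stable if each woman $w$ is matched with her first $n_w$ listed suitors, or
with all of them if there are fewer. Sobriety and tightness are defined as
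before.

Following \cite{GF}, a woman is \emph{weakly better-off} if all her new
partners are on her true list, she has at least as many of them as before, and
her $i$-th best new partner is at least as good as her $i$-th best old one
whenever the latter exists. A man has \emph{gained only worse matches} if he
prefers each of his old partners over each partner that he has gained.

\begin{defn}
A polygamous stable mechanism is called sisterly if whenever all liars are
weakly better-off, so are all women, and every man has gained only worse
matches.
\end{defn}

\begin{thm}\label{poly}
For arbitrary quotas, Theorem \ref{best} holds, and every mechanism $T_E$ is
sober and sisterly. If $n_m=1$ for every man $m$, then Theorem \ref{sober}(a)
holds as well.
\end{thm}

In place of Theorem \ref{classical}, we use its known polygamous form (see
\cite{BB} and \cite{Fleiner}). Under any two stable matchings, each person has
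the same number of partners. If the two sets of partners differ, then both fill
the quota, and one of them is \emph{better}, in that each of its members is
preferred over each person who belongs only to the other set. Giving each woman
her better (resp.\ worse) set yields a stable matching, which gives each man
his worse (resp.\ better) set.

\begin{proof}[Proof of Theorem \ref{poly}]
By these facts, (\ref{suitors}) still holds, and for $\nu,\mu\in S(P)$, the
relation $D(\nu)\subseteq D(\mu)$ means that all women are weakly better-off
under $\mu$. We read ``$w$ does not prefer $\mu$ over $\kappa$'' as ``$w$ is
weakly better-off under $\kappa$ than under $\mu$''. The proofs of sections
\ref{special} and \ref{general} then require the following adjustments.

In Lemma \ref{bridge}, let each $w\in L$ list $\kappa(w)$ followed by
$\mu(w)\setminus\kappa(w)$, and give her, in $A$ only, the quota $|\kappa(w)|$.
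A matching that gives her $\kappa(w)$ fills this quota with her first choices.
Since she is weakly better-off, each man in $\kappa(w)\setminus\mu(w)$ is on
her true list, and either $|\mu(w)|<n_w$ or she prefers him over the worst
member of $\mu(w)$. In both cases he is not her suitor under $\mu$. As
$|\mu(w)|\le|\kappa(w)|$, we get $\mu\in S(A)$. The proof of part (b) is
unchanged, and so are those of Lemmas \ref{tight-join} and \ref{family}.

In a $\nu$-variant, the lists of $w$ must now coincide down to the worst member
of $\nu(w)$, and entirely if $|\nu(w)|<n_w$. In Lemma \ref{ceiling-meet}, a
liar cuts $P'_w$ after the worst member of $\kappa(w)$ if $|\kappa(w)|=n_w$,
and leaves it intact otherwise. She again gets exactly $\kappa(w)$ under
$f(R')$, since a worse stable set can exist only if she fills her quota, and
would then contain a man below all of $\kappa(w)$. Moreover, $\kappa(w)$ and
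$\mu(w)$ lie in the part of her list that is common to $P$ and $R$, so they
compare in the same way at both profiles. The rest of section \ref{general} is
unchanged.

For both $F$ and $T_E$, the proofs conclude that $\mu\le\kappa$ in $S(A)$. Each
man thus has his better set under $\mu$, and so has gained only worse matches.

Finally, in Lemma \ref{necessary}, let $w$ list $m$ followed by $\mu(w)$. As
her set of partners must change, she trades some $z\in\mu(w)$ for $m$, both
under $f(P^1)$ and under $f(P^1)\vee\nu$. If $z$ is monogamous, then he is not
a suitor under $\mu$ of any woman below $w$, and we reach the same
contradiction.
\end{proof}

\subsection{Small Conspiracies}

In the proof of Lemma \ref{ceiling-meet}, the sisterhood of $f$ is applied only
to the given set $L$. Hence, for every $k$, the proof of Theorem \ref{best}
remains valid if sisterhood is required only for sets of at most $k$ liars.
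Taking $k=1$, with monogamous women as students and polygamous men as schools,
shows that among the stable mechanisms that are harmless in the sense of
\cite{AD}, there is one that is best for all students at all profiles.

\section{Summary and Open Problems}

We have seen that the sisterly mechanisms have a best member for the women,
just as they have a worst one. In a balanced market in which the men's lists
are complete, these two differ unless all men agree. In the random markets that
we have considered, however, the room between them is rarely of any use: this
holds for all sisterly mechanisms when there is one extra woman, and for the
sober ones when the market is balanced.

We have not proved the estimate of Theorem \ref{random} for $F$ when $|W|=|M|$.
Our argument uses a single woman as a dead end, and such a market has none. We
expect that $F(P)=\GS(P)$ with high probability there too.

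The definition of $F$ refers to all sisterly mechanisms, and section
\ref{example} shows that $F$ may differ from $T$. It would be interesting to
find a direct description of $F$, and to decide whether it can be computed in
polynomial time. For polygamous men, we do not know which matchings can be
selected even by sober sisterly mechanisms.

Finally, the mechanisms $T_E$ and $F$ remain sisterly if women must submit
complete lists, but our upper bounds rely on liars who blacklist. It would be
interesting to know whether a best sisterly mechanism exists when blacklists are
forbidden, and whether it can do substantially more for the women.

\end{document}
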